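# A Short Proof of the Asymptotic Optimality of the Peer Reinforced Ranker

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranked gene lists from independent studies are often merged to decide which genes are differentially expressed. Huang (2019) proposed the Peer Reinforced Ranker (PR-Ranker) for this task. She showed that its misclassification rate has the best possible exponent when first the number of genes and then the number of lists tends to infinity.

We give a short, self-contained proof of this theorem in which the only concentration inequality is Chebyshev's. We work in Huang's model, where the fraction of differentially expressed genes is known and the lists are i.i.d. given the labels. We assume only that the two class densities are positive and continuous, and that a differentially expressed gene precedes a non-differentially expressed one with probability greater than one half. The original conditions on the ratio of the densities are not needed. The conclusion holds for both the upper and the lower limit in the number of genes.

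## 1 Introduction

When several laboratories search for differentially expressed (DE) genes under the same conditions, their measurements may be on different scales, but their rankings can still be compared. It is natural to ask how much accuracy is lost by keeping only the ranks. Huang [6, Theorem 3.2.1] showed that, for i.i.d. lists and under regularity conditions on the class densities, nothing is lost at the level of the error exponent. In this paper we give a simpler proof of her result.

### 1.1 Background

PR-Ranker evaluates each list with the help of the others. It labels the genes provisionally by applying the Borda count to the remaining lists. It then estimates, at each position of the chosen list, the local frequency of provisionally DE genes. The score of a gene is the sum of the resulting log odds over all lists.

### 1.2 Challenges in the Analysis

Three features make the classifier awkward to study. We deal with each by an elementary device.

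1. **The ranks are dependent.** We never condition on the order statistics. We compare a window of ranks with a fixed interval of values, in which the counts are sums of independent indicators. Since the loss is an average over genes, it is enough to do this for one gene at a time.
2. **The provisional labels contain errors.** We do not compare the estimated odds with the true odds. In the limit the score is, up to a constant, the exact log likelihood ratio of two slightly contaminated densities, and we bound its errors directly.
3. **The number of DE genes is fixed.** This couples the labels in the lower bound. We reveal the labels of all genes except those whose data carry no information, and count the errors among the rest.

## 2 Review of Existing Methods

### 2.1 Huang's Proof

The only earlier proof that we know of is in [6, Section 3.6 and Appendix A]. It first approximates the posterior probability attached to a rank, uniformly over all ranks, using forward and reversed filtrations of the order statistics. Two martingale arguments and the central limit theorem then carry this approximation over to the estimated frequencies. The fixed number of DE genes is handled with a local central limit theorem. Finally, PR-Ranker is compared with a chain of three idealized classifiers, and the exponent is obtained from Cramér's theorem.

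We retain the three-part plan of that proof, its use of the independence between a list and its provisional labels, and its comparison of a top-$dn$ rule with a threshold rule. The limit in our Proposition 5 is also the one found in [6, Proposition 3.6.3], although we prove it differently and only in the weaker sense that we need.

### 2.2 Related Approaches

The optimal exponent is that of Chernoff's theorem on testing two simple hypotheses [3]. The same exponent governs crowdsourcing, where Gao, Lu and Zhou [5] show that plug-in rules attain it. It also gives the lower bound for clustering of Dreveton et al. [4]. The lower bounds in those two papers take a supremum over label vectors with unrestricted class sizes.

Labels produced from a conditionally independent view of the data behave like noisy labels, an idea that goes back to co-training [2]. The contaminated densities below are an instance of the model studied by Blanchard et al. [1]. Our treatment of the window is a nearest neighbor argument in the tradition of [8, 10]. The lower bound uses the maximal coupling [7], in the way that coding theory compares a channel with an erasure channel [9].

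### Discussion

These devices are all classical. Our contribution is to combine them so that the uniform approximations, martingales, limit theorems and intermediate classifiers of the original proof become unnecessary. No result from the works above is assumed in our proof.

## 3 Theoretical Analysis

### 3.1 General Setup

Fix $d\in(0,1)$, and let $n$ run through integers for which $dn$ is an integer. The set $D$ of DE genes is a uniformly random subset of $\{1,\dots,n\}$ of size $dn$. There are $J\ge2$ lists. Given $D$, the statistics $T_i^j\in(-\infty,0)$ are independent, with density $\widetilde\phi$ if $i\in D$ and density $\phi$ otherwise. The rank of gene $i$ in list $j$ is
$$R_i^j=\#\{k:T_k^j\le T_i^j\}.$$

A *classifier* is any rule, possibly randomized, that produces a set $C$ of genes from the data. Its loss is
$$\mathcal L_{n,J}=\frac1n\,\mathbb E\,|C\,\triangle\,D|.$$
We write $\mathcal L_{\mathrm{PR},n,J}$ for the loss of PR-Ranker, which is defined in Section 3.5.

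### 3.2 Main Result

**Theorem 1.** *Suppose that Assumption 2 below holds, and let*
$$\rho=\log\min_{0\le\theta\le1}\int\phi^{1-\theta}\widetilde\phi^{\,\theta}.$$
*Then $-\infty<\rho<0$, and the following statements hold.*

*(a) PR-Ranker satisfies*
$$\lim_{J\to\infty}\liminf_{n\to\infty}\frac1J\log\mathcal L_{\mathrm{PR},n,J}
=\lim_{J\to\infty}\limsup_{n\to\infty}\frac1J\log\mathcal L_{\mathrm{PR},n,J}=\rho .$$

*(b) Every classifier, even one that is given all the $T_i^j$ together with $d$, $\phi$ and $\widetilde\phi$, satisfies*
$$\liminf_{J\to\infty}\liminf_{n\to\infty}\frac1J\log\mathcal L_{n,J}\ge\rho .$$

Part (b) includes all rank based classifiers. The Appendix checks that $\rho$ is the constant defined in [6].

The statement in [6] is written with an ordinary limit in $n$. Its proof bounds the upper limit of the loss of PR-Ranker and does not show that the limit exists. Part (a) applies to every subsequential limit, so it gives Huang's formula whenever that limit exists. Corollary 8 proves existence under one further condition; we do not claim existence in general.

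### 3.3 Motivation

If the densities were known, we would sort the genes by $\sum_j\log(\widetilde\phi/\phi)(T_i^j)$. PR-Ranker sees only provisional labels, so it learns the likelihood ratio between the two *provisional* classes. Their densities $g$ and $\widetilde g$ are mixtures of $\phi$ and $\widetilde\phi$. The errors of a likelihood ratio test are controlled by the overlap of the two distributions being tested. We therefore bound the loss from above by the overlap for $(g,\widetilde g)$, and from below by the overlap for $(\phi,\widetilde\phi)$.

### 3.4 Notations

Following [6], a tilde refers to the DE class and an asterisk to the mixture. Thus $\phi^*=(1-d)\phi+d\widetilde\phi$, and $F,\widetilde F,F^*$ are the CDFs of $\phi,\widetilde\phi,\phi^*$. Let $T$ and $\widetilde T$ be independent with densities $\phi$ and $\widetilde\phi$. Put $T_i=(T_i^1,\dots,T_i^J)$ and $d_0=\min(d,1-d)$.

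The *overlap* of $J$ independent observations from densities $u$ and $v$ is
$$\varepsilon_J(u,v)=\int\min\big(u^{\otimes J},v^{\otimes J}\big).$$

The symbols $o(1)$ and $o_P(1)$ refer to $n\to\infty$ with $J$ fixed. In particular, $Y_i=o_P(1)$ means that $\max_{i,D}\mathbb P(|Y_i|>a\mid D)\to0$ for every $a>0$.

### 3.5 The Classifier and Assumptions

We recall the classifier of [6, Section 3.5]. Let $R_i^{-j}=\sum_{l\ne j}R_i^l$. The genes that are provisionally DE for list $j$ form the set
$$A^j=\big\{i:\ \#\{k:R_k^{-j}\le R_i^{-j}\}\le dn\big\}.$$
Among the genes whose rank in list $j$ is within $\sqrt n$ of $r$, let $q_n^j(r)$ be the proportion that belong to $A^j$. PR-Ranker selects the $dn$ genes with the largest scores
$$S_i=\sum_{j=1}^J\log\frac{q_n^j(R_i^j)}{1-q_n^j(R_i^j)} .$$
Ties may be broken in any way. If one of the proportions is $0$ or $1$, any convention for $S_i$ may be used.

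**Assumption 2.** *The densities $\phi$ and $\widetilde\phi$ are positive and continuous on $(-\infty,0)$, and*
$$\gamma:=\mathbb P(\widetilde T<T)-\tfrac12>0 .$$

This follows from [6, Assumption 3.5.1]. There the densities are positive and continuous, $\widetilde F\ge F$, and the means differ, so $\gamma=\int(\widetilde F-F)\phi>0$. That assumption also requires $\phi/\widetilde\phi$ to be bounded above and below and to converge at $-\infty$, which Theorem 1 does not need.

### 3.6 Proof of Theorem 1

#### Proof Outline

**Part I** finds the limit of the score of a single gene as $n\to\infty$.

**Part II** bounds the loss of every classifier from below by a multiple of $\varepsilon_J(\phi,\widetilde\phi)$.

**Part III** bounds the loss of PR-Ranker from above by a multiple of $\varepsilon_J(g,\widetilde g)$.

We then let $J\to\infty$. In Parts I and III we condition on $D$ throughout.

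#### The Limit of the Score

**Lemma 3.** *Let $W_1,\dots,W_n$ be independent, each having one of two fixed atomless laws according to the class of the gene. Let $H$ be the CDF of the mixture of these laws with weight $d$ on the DE class. If $X_i=W_i+o_P(1)$, then*
$$\frac1n\#\{k:X_k<X_i\}\quad\text{and}\quad\frac1n\#\{k:X_k\le X_i\}$$
*both equal $H(W_i)+o_P(1)$.*

*Consequently, let $B$ consist of the $dn$ genes with the smallest $X_i$, with genes tied at the cutoff kept or dropped in any way. Then $B$ differs from $\{i:H(W_i)\le d\}$ in $o(n)$ genes in expectation.*

*Proof.* For $k\ne i$, the difference $W_k-W_i$ has one of at most four fixed laws, none with an atom at $0$. So with probability $1-o(1)$, uniformly in the pair, $X_k-X_i$ is nonzero and has the sign of $W_k-W_i$. Both counts therefore differ from $\#\{k:W_k<W_i\}$ by $o(n)$ in expectation. Given $W_i$, this last count has mean $nH(W_i)+O(1)$ and variance at most $n$. Chebyshev's inequality gives the first claim.

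Under the mixture, $H(W)$ is uniform on $[0,1]$, so $H(W_i)$ has no atom at $d$ in either class. Hence, with probability $1-o(1)$, both counts lie strictly on the same side of $dn$ as $nH(W_i)$. This gives the second claim. ∎

**Lemma 4.** *For each $J\ge2$ there is a number $\delta=\delta_J\in[0,d_0]$, with $\delta\le 1/((J-1)\gamma^2)$, such that for every list $j$,*
$$\frac{|A^j\setminus D|}{n}=\delta+o_P(1),\qquad\frac{|D\setminus A^j|}{n}=\delta+o_P(1).$$

*Proof.* Lemma 3 with $X_i=W_i=T_i^l$ gives $R_i^l/n=F^*(T_i^l)+o_P(1)$. Thus
$$R_i^{-j}/n=W_i+o_P(1),\qquad\text{where now } W_i=\sum_{l\ne j}F^*(T_i^l).$$
These $W_i$ are independent and atomless. Let $W$ and $\widetilde W$ have their laws in the two classes. By Lemma 3 again and the weak law of large numbers, the two fractions converge to
$$(1-d)\,\mathbb P(H(W)\le d)\qquad\text{and}\qquad d\,\mathbb P(H(\widetilde W)>d).$$
These numbers are equal, because the mixture gives probability $d$ to $\{H\le d\}$. Call their common value $\delta$. Clearly $\delta\le d_0$.

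We have $\mathbb EF^*(T)=\frac12+d\gamma$ and $\mathbb EF^*(\widetilde T)=\frac12-(1-d)\gamma$. So $\mathbb EW-\mathbb E\widetilde W=(J-1)\gamma$, and both variances are at most $(J-1)/4$. Let $c$ be the midpoint of the two means. If $H(c)>d$ then $\delta\le\mathbb P(W<c)$, and otherwise $\delta\le\mathbb P(\widetilde W>c)$. Chebyshev's inequality bounds either probability by $1/((J-1)\gamma^2)$. ∎

Define the contaminated densities
$$g=\Big(1-\frac{\delta}{1-d}\Big)\phi+\frac{\delta}{1-d}\,\widetilde\phi,\qquad
\widetilde g=\Big(1-\frac\delta d\Big)\widetilde\phi+\frac\delta d\,\phi .$$
They are positive and satisfy $(1-d)g+d\widetilde g=\phi^*$. With $\beta=\beta_J=\delta/d_0$ we have
$$g\ge(1-\beta)\phi,\qquad\widetilde g\ge(1-\beta)\widetilde\phi,\qquad\beta_J=O(1/J).\tag{1}$$

**Proposition 5.** *For every list $j$,*
$$q_n^j(R_i^j)=\frac{d\,\widetilde g(T_i^j)}{\phi^*(T_i^j)}+o_P(1).$$
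*Hence, with $\tau=J\log\frac d{1-d}$ and $\Lambda=\log\big(\widetilde g^{\otimes J}/g^{\otimes J}\big)$,*
$$S_i=\tau+\Lambda(T_i)+o_P(1).\tag{2}$$

*Proof.* Condition also on $A^j$ and on $T_i^j=t$. Since $A^j$ is determined by the other lists, the remaining statistics of list $j$ are still independent with their original densities.

Let
$$w=\frac1{\sqrt n\,\phi^*(t)},\qquad I_-=[t-w,t),\qquad I_+=(t,t+w].$$
Let $B$ be either $A^j$ or the set of all genes. Write $N_\pm(B)$ for the number of genes $k\in B\setminus\{i\}$ with $T_k^j\in I_\pm$, and put
$$\phi_B=\frac{|B\cap D|\,\widetilde\phi+|B\setminus D|\,\phi}{n}.$$
The count $N_\pm(B)$ is a sum of independent indicators. By continuity at $t$, its mean is $nw(\phi_B(t)+o(1))$, and its variance is at most its mean, which is $O(\sqrt n)$. Chebyshev's inequality gives
$$\frac{N_\pm(B)}{\sqrt n}=\frac{\phi_B(t)}{\phi^*(t)}+o_P(1).\tag{3}$$
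For each fixed $t$, the error is uniform in $B$, $D$ and $i$.

When $B$ is the set of all genes, $\phi_B=\phi^*$, so each of $I_-$ and $I_+$ contains $\sqrt n+o_P(\sqrt n)$ genes. These are the genes immediately before and immediately after $i$ in list $j$. The window defining $q_n^j(R_i^j)$ therefore differs from the set of genes in $I_-\cup I_+$ by $o_P(\sqrt n)$ genes. Taking $B=A^j$ in (3), we obtain
$$q_n^j(R_i^j)=\frac{N_-(A^j)+N_+(A^j)+o_P(\sqrt n)}{2\sqrt n+o_P(\sqrt n)}=\frac{\phi_{A^j}(t)}{\phi^*(t)}+o_P(1).$$

Bounded convergence removes the conditioning on $t$ and $A^j$. By Lemma 4, the coefficients of $\widetilde\phi$ and $\phi$ in $\phi_{A^j}$ converge in probability to $d-\delta$ and $\delta$, which are their coefficients in $d\widetilde g$. This proves the first claim.

The limit $d\widetilde g/\phi^*$ lies in $(0,1)$ and has odds $d\widetilde g/((1-d)g)$. Taking logarithms and summing over $j$ gives (2). ∎

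#### The Loss of an Unrestricted Classifier

**Proposition 6.** *Every classifier satisfies*
$$\liminf_{n\to\infty}\mathcal L_{n,J}\ge d_0\,\varepsilon_J(\phi,\widetilde\phi).$$

*Proof.* Let $m=\min(\phi^{\otimes J},\widetilde\phi^{\otimes J})$ and $\varepsilon=\int m\in(0,1)$. We may generate the data as follows. Declare each gene *blank* with probability $\varepsilon$, independently of $D$ and of the other genes. For a blank gene, draw $T_i$ from $m/\varepsilon$, whatever its class. For any other gene, draw $T_i$ from $(\phi^{\otimes J}-m)/(1-\varepsilon)$ or $(\widetilde\phi^{\otimes J}-m)/(1-\varepsilon)$ according to its class.

Condition on all the data, on the set of blank genes, and on the labels of the other genes. This determines the numbers $\widetilde K$ and $K$ of blank DE and blank non-DE genes. All arrangements of these labels among the blank genes have the same prior probability and the same likelihood. So each blank gene is DE with conditional probability $\widetilde K/(K+\widetilde K)$, and any decision about it is wrong with conditional probability at least $\min(K,\widetilde K)/(K+\widetilde K)$. Summing over the blank genes,
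$$\mathcal L_{n,J}\ge\frac1n\,\mathbb E\min(K,\widetilde K).$$
Since $K\sim\mathrm{Bin}((1-d)n,\varepsilon)$ and $\widetilde K\sim\mathrm{Bin}(dn,\varepsilon)$, the right side converges to $d_0\varepsilon$. ∎

#### The Loss of PR-Ranker

**Proposition 7.** *If $\beta_J<1$, then*
$$\limsup_{n\to\infty}\mathcal L_{\mathrm{PR},n,J}\le2(1-\beta_J)^{-J}\,\varepsilon_J(g,\widetilde g).$$

*Proof.* Let $C$ be the set selected by PR-Ranker and let $B=\{i:S_i>\tau\}$. One of these sets contains the other, and $|C|=|D|$. Thus
$$|C\triangle B|=\big||B|-|D|\big|\le|B\triangle D|,$$
and so $|C\triangle D|\le2|B\triangle D|$. By (2),
$$\limsup_{n\to\infty}\frac1n\,\mathbb E|B\triangle D|\le(1-d)\int_{\Lambda\ge0}\phi^{\otimes J}+d\int_{\Lambda\le0}\widetilde\phi^{\otimes J}.$$
By (1), the two integrands are at most $(1-\beta)^{-J}g^{\otimes J}$ and $(1-\beta)^{-J}\widetilde g^{\otimes J}$. On $\{\Lambda\ge0\}$ the smaller of $g^{\otimes J}$ and $\widetilde g^{\otimes J}$ is the first, and on $\{\Lambda\le0\}$ it is the second. Each integral is therefore at most $(1-\beta)^{-J}\varepsilon_J(g,\widetilde g)$. ∎

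#### Proof of the Main Result

Lemma 9 in the Appendix shows that $-\infty<\rho<0$ and that $\varepsilon_J(\phi,\widetilde\phi)\ge e^{J\rho-\sigma\sqrt J}$ for a constant $\sigma$. Together with Proposition 6, this proves (b) and the lower bound in (a).

For the upper bound, let $\theta$ attain the minimum in the definition of $\rho$. Since $\min(x,y)\le x^{1-\theta}y^\theta$, we have $\varepsilon_J(g,\widetilde g)\le(\int g^{1-\theta}\widetilde g^{\,\theta})^J$. For large $J$, Proposition 7 then gives
$$\limsup_{n\to\infty}\frac1J\log\mathcal L_{\mathrm{PR},n,J}\le\frac{\log2}{J}-\log(1-\beta_J)+\log\int g^{1-\theta}\widetilde g^{\,\theta}.$$
As $J\to\infty$ we have $\beta_J\to0$, so $g\to\phi$ and $\widetilde g\to\widetilde\phi$ pointwise. Both densities are bounded by $\phi+\widetilde\phi$. By dominated convergence, the right side tends to $\rho$. ∎

### 3.7 Two Consequences

The same estimates give two facts that go beyond Theorem 1.

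**Corollary 8.** *Suppose that Assumption 2 holds and that $J$ is sufficiently large.*

*(i) If $\widetilde\phi/\phi$ is not constant on any set of positive Lebesgue measure, then $\lim_n\mathcal L_{\mathrm{PR},n,J}$ exists.*

*(ii) If $\kappa^{-1}\le\widetilde\phi/\phi\le\kappa$ for some $\kappa$, as is assumed in [6], then every classifier satisfies*
$$\limsup_{n\to\infty}\mathcal L_{\mathrm{PR},n,J}\le c\,\liminf_{n\to\infty}\mathcal L_{n,J},$$
*where $c$ depends only on $d$, $\gamma$ and $\kappa$.*

*Proof.* (i) When $\beta<1/2$, the ratio $\widetilde g/g$ is a strictly increasing fractional linear function of $\widetilde\phi/\phi$ (compare [1]). So $\Lambda(T_i)$ is atomless. By (2), Lemma 3 applies with $X_i=\tau-S_i$ and $W_i=-\Lambda(T_i)$. The loss therefore converges to that of the rule $\{i:H(W_i)\le d\}$, which does not depend on $n$.

(ii) Here $g\le(1+\kappa\beta)\phi$ and $\widetilde g\le(1+\kappa\beta)\widetilde\phi$, so $\varepsilon_J(g,\widetilde g)\le(1+\kappa\beta)^J\varepsilon_J(\phi,\widetilde\phi)$. Since $\beta\le1/(d_0(J-1)\gamma^2)$, the factor $(1+\kappa\beta)^J(1-\beta)^{-J}$ is bounded for large $J$. Now combine Propositions 6 and 7. ∎

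## 4 Conclusion

In Huang's model and under Assumption 2, the optimality of PR-Ranker reduces to a comparison of two overlaps. The overlap of the true class distributions bounds the loss of every classifier from below. The overlap of the provisional class distributions bounds the loss of PR-Ranker from above. The Borda count enters only by making the provisional densities converge to the true ones as the number of lists grows, and this is enough for the exponents to agree.

## Appendix: The Chernoff Exponent

The following bound is the lower half of Chernoff's theorem [3]. We include the usual proof by tilting. Put $\ell=\log(\widetilde\phi/\phi)$ and $M(\theta)=\int\phi\,e^{\theta\ell}$, so that $\rho=\log\min_{[0,1]}M$.

**Lemma 9.** *Under Assumption 2 we have $-\infty<\rho<0$, and there is $\sigma<\infty$ such that $\varepsilon_J(\phi,\widetilde\phi)\ge e^{J\rho-\sigma\sqrt J}$ for all $J$.*

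*Proof.* The function $M$ is positive and continuous on $[0,1]$, with $M(0)=M(1)=1$. Since $\phi\ne\widetilde\phi$, the Cauchy–Schwarz inequality gives $M(1/2)<1$. So $-\infty<\rho<0$, and the minimum is attained at some $\theta\in(0,1)$.

A moment generating function is smooth in the interior of its domain, so $M'(\theta)=0$ and $M''(\theta)<\infty$. Under the density $\psi=e^{-\rho}\phi\,e^{\theta\ell}$, the variable $\ell$ therefore has mean zero and finite variance $\sigma^2$. With $L=\sum_{j=1}^J\ell(t_j)$,
$$\min\big(\phi^{\otimes J},\widetilde\phi^{\otimes J}\big)=e^{J\rho}\,\psi^{\otimes J}\min\big(e^{-\theta L},e^{(1-\theta)L}\big)\ge e^{J\rho}\,\psi^{\otimes J}e^{-|L|}.$$
Under $\psi^{\otimes J}$ we have $\mathbb E|L|\le\sigma\sqrt J$. Integrating and applying Jensen's inequality completes the proof. ∎

**Agreement with the constant in [6].** There $\rho$ is defined as the common value, at their unique crossing point, of the rate functions
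$$\eta(z)=\inf_{s>0}\log\mathbb E\,e^{s(Z-z)},\qquad\widetilde\eta(z)=\inf_{s>0}\log\mathbb E\,e^{-s(\widetilde Z-z)}.$$
In our notation, $Z$ and $\widetilde Z$ are distributed as $z_0+\ell(T)$ and $z_0+\ell(\widetilde T)$, where $z_0=\log\frac d{1-d}$. Thus
$$\eta(z_0)=\inf_{s>0}\log M(s),\qquad\widetilde\eta(z_0)=\inf_{s>0}\log M(1-s).$$
Since $M$ is convex and has a minimum in $(0,1)$, both values equal $\log\min_{[0,1]}M$. So $z_0$ is the crossing point, and the two definitions of $\rho$ coincide.
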